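\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Once}{\mathsf{O}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Rel}{\mathbin{\mathsf{R}}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\Start}{\mathrm{Start}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\ty}[1]{\langle #1\rangle}

\title{A syntactic characterization of safety and co-safety languages\\ in pointwise metric temporal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

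\begin{document}
\maketitle

\begin{abstract}
\emph{Metric Temporal Logic} (MTL) is a standard real-time extension of Linear Temporal Logic (LTL). Over infinite timed words its satisfiability and model-checking problems are undecidable. Both become decidable in \emph{Safety MTL}, the fragment of Ouaknine and Worrell in which every eventuality has a deadline.

We prove that this fragment is expressively complete. For future MTL, in the pointwise semantics over non-Zeno infinite words, every definable safety language is definable in Safety MTL. In the same setting, the co-safety, obligation, recurrence and persistence languages are also captured by their natural syntactic fragments. The theorem of Chang, Manna and Pnueli for LTL thus carries over to real time. The translations introduce no punctual interval $[c,c]$ with $c>0$, so the results hold for the non-punctual logic MITL as well.

We then determine the limits of the characterization. An equivalent Safety MTL formula can be computed whenever one exists, but its existence is undecidable and its size has no computable bound. With a single past operator, MTL defines a safety language that is not definable in Safety MTL with past, or even in the metric extension of the first-order fragment SafetyFO.
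\end{abstract}

\section{Introduction}

\emph{Metric Temporal Logic} (MTL) extends LTL by attaching time intervals to the temporal operators~\cite{Koy90}. It is among the most widely used specification languages for real-time systems. In its \emph{pointwise} semantics, formulas are interpreted over sequences of timestamped events. Over infinite sequences, MTL lacks much of the theory that supports LTL. Satisfiability and model checking are undecidable~\cite{OW06a}, and the logic is strictly weaker than first-order logic with order and metric (see~\cite{HOW19}).

Decidability can be recovered for \emph{safety} requirements, whose violations are always witnessed by a finite prefix. Ouaknine and Worrell introduced \emph{Safety MTL}, in which every \emph{until} of a formula in negation normal form carries a bounded interval. They showed that it defines only safety languages, and that its model-checking, satisfiability and refinement problems are decidable~\cite{OW07,OW06b}. Satisfiability was later shown to be Ackermann-complete~\cite{LOW16}.

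This leaves the question of whether the fragment expresses \emph{all} the safety languages of MTL. For LTL the answer is positive: Chang, Manna and Pnueli~\cite{CMP92} gave a complete syntactic fragment for each class of the safety--progress hierarchy~\cite{MP90}. Cimatti, Geatti, Gigante, Montanari and Tonetta~\cite{CGGMT23} revisited the safety and co-safety cases and added a first-order characterization, by fragments called SafetyFO and coSafetyFO. Their work is our starting point. To our knowledge, neither the temporal nor the first-order question has been settled in real time.

The untimed proofs use the equivalence of LTL with first-order logic, with past normal forms, or with counter-free automata~\cite{CMP92,CGGMT23,BLS22}. These tools are not available for MTL. Nor is it enough to regard the bounded subformulas as propositions. For instance, $\G\F_{[0,1]}p\land\G\F p$ defines a safety language, whereas its untimed skeleton $\G q\land\G\F p$ does not. In this example the implicit deadline is easy to see. We will show that in general it can exceed any computable function of the formula.

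Our contribution has three parts. Unless stated otherwise, MTL has future operators only and is interpreted pointwise over non-Zeno infinite words.

In the first part, we prove a compactness property of MTL (Theorem~\ref{thm:threshold}). Take a sequence of increasingly demanding requirements on the continuation of a finite word, which refer to time only by asking whether factors last at least one unit. Then there is a threshold, independent of the word, such that a word that can meet the requirement at the threshold within a model can meet each of them.

In the second part, we prove the main result (Theorem~\ref{thm:main}). Safety MTL captures the MTL-definable safety languages, and the analogous statements hold for co-safety, obligation, recurrence and persistence. Compactness shows that a language in one of these classes excludes certain finite arrangements of long accepting and rejecting stretches. We detect such stretches by untimed first-order formulas over finitely many bounded MTL formulas, and then apply the untimed theorem.

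In the third part, we study the cost and the scope of the translation. It is computed by an algorithm that halts exactly on the formulas that can be translated. Hence the decision procedures for Safety MTL extend to all MTL formulas that are promised to define safety languages (Corollary~\ref{cor:effective}). However, the promise is undecidable, and the shortest equivalent Safety MTL formula has no computable size bound (Theorem~\ref{thm:succinct}). Finally, completeness fails when a past operator is added, and so does the real-time analogue of the first-order characterization of~\cite{CGGMT23} (Theorem~\ref{thm:past}).

Several ingredients come from earlier work. Moving unbounded operators out of bounded ones is a technique of Hunter, Ho, Ouaknine and Worrell~\cite{HOW13,HOW19}. Applying Higman's lemma to the fractional parts of timestamps is the idea behind the decidability results for one-clock alternating automata~\cite{OW07,LW08}. For finite automata, counting accepting visits to recognize bad prefixes appears in the work of Kupferman and Lampert~\cite{KL06}, and the analysis of recurrence by nested loops goes back to Landweber~\cite{Lan69}. Our lower bound adapts the budget technique for faulty machines~\cite{May03,OW06a}. We prove the versions that we need.

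Section~\ref{sec:prelim} fixes notation and states the results we cite. Section~\ref{sec:normal} proves soundness of the fragments and a normal form. Sections~\ref{sec:compact}, \ref{sec:main} and~\ref{sec:comparison} contain the three parts above, and Section~\ref{sec:conclusions} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Let $\AP$ be a finite set of propositions. An \emph{event} is a pair $(d,a)$ of a \emph{delay} $d\in\mathbb{R}_{\ge0}$ and a \emph{letter} $a\subseteq\AP$. A \emph{finite timed word} is a finite sequence of events, and its \emph{duration} is the sum of its delays. The empty word is $\epsilon$. A \emph{timed word} is an infinite sequence $w=(d_0,a_0)(d_1,a_1)\cdots$ whose \emph{timestamps} $\tau_i=d_0+\dots+d_i$ tend to infinity. Thus timed words are always non-Zeno. A \emph{language} is a set of timed words. As usual, safety is understood relative to the divergence of time~\cite{Hen92,OW07}.

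\begin{defi}[Safety and co-safety languages]
A finite timed word $u$ \emph{forces} a language $L$ if every timed word with prefix $u$ belongs to $L$. The language $L$ is \emph{co-safety} if each of its members has a prefix that forces $L$. It is \emph{safety} if its complement is co-safety.
\end{defi}

Equivalently, $L$ is safety if it contains every timed word all of whose finite prefixes extend to members of $L$. The co-safety languages are the open sets of a topology, and the safety languages are its closed sets.

\begin{defi}[Higher classes]
An \emph{obligation} language is a finite Boolean combination of safety languages. A \emph{recurrence} language is a countable intersection of co-safety languages. A \emph{persistence} language is the complement of a recurrence language.
\end{defi}

An open set is the union, over $n$, of the clopen sets of words whose prefix of length $n$ forces it. It follows that every obligation language is both recurrence and persistence. We use the same terminology for sets of untimed words in $(2^{\AP})^\omega$.

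The formulas of MTL are given by
\[
\phi ::= \top \mid \bot \mid p \mid \neg\phi \mid \phi\land\phi \mid \phi\lor\phi \mid \X_I\phi \mid \phi\U_I\phi \mid \phi\Rel_I\phi ,
\]
where $p\in\AP$ and $I\subseteq\mathbb{R}_{\ge0}$ is a nonempty interval with endpoints in $\mathbb{N}\cup\{\infty\}$. Propositions and Boolean connectives have their usual meaning, and:
\begin{itemize}
\item $w,i\models\X_I\alpha$ iff $\tau_{i+1}-\tau_i\in I$ and $w,i+1\models\alpha$;
\item $w,i\models\alpha\U_I\gamma$ iff there is $j\ge i$ such that $\tau_j-\tau_i\in I$, $w,j\models\gamma$, and $w,k\models\alpha$ for all $i\le k<j$;
\item $w,i\models\alpha\Rel_I\gamma$ iff $w,i\not\models(\neg\alpha)\U_I(\neg\gamma)$.
\end{itemize}
We put $\F_I\alpha=\top\U_I\alpha$ and $\G_I\alpha=\bot\Rel_I\alpha$, and omit the interval $[0,\infty)$. The language of $\phi$ is $\lang(\phi)=\{w\mid w,0\models\phi\}$. The size $|\phi|$ is the length of $\phi$ with endpoints written in binary.

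Formulas whose only interval is $[0,\infty)$ are LTL formulas, and can also be read over untimed words. By MITL~\cite{AFH96} we mean the fragment without intervals $[c,c]$ for $c>0$. An interval is \emph{one-sided} if it contains $0$ or is unbounded. All one-sided intervals are allowed in MITL.

Every formula has a \emph{negation normal form} (NNF), in which only propositions are negated. For the \emph{next} operator one uses $\neg\X_I\alpha\equiv\X\neg\alpha\lor\bigvee_J\X_J\top$, where $J$ ranges over the at most two components of $\mathbb{R}_{\ge0}\setminus I$. These components are one-sided.

\begin{defi}[Syntactic fragments]
A formula is \emph{local} if all its operators $\U_I$ and $\Rel_I$ have bounded intervals. Let $\Sigma_0=\Pi_0$ be the set of local formulas in NNF.
\begin{itemize}
\item $\Sigma_{k+1}$ is the closure of $\Pi_k$ under $\land$, $\lor$, $\X_I$, $\U_I$, and $\Rel_J$ with $J$ bounded.
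\item $\Pi_{k+1}$ is the closure of $\Sigma_k$ under $\land$, $\lor$, $\X_I$, $\Rel_I$, and $\U_J$ with $J$ bounded.
\item $\Delta_k$ is the closure of $\Sigma_k\cup\Pi_k$ under $\land$ and $\lor$.
\end{itemize}
The fragment $\Pi_1$ is \emph{Safety MTL}~\cite{OW06b}. We call $\Sigma_1$ \emph{co-Safety MTL}.
\end{defi}

Negation followed by conversion to NNF exchanges $\Sigma_k$ and $\Pi_k$. We write FO for first-order logic over untimed words, with the order on positions and a unary predicate for each proposition. Besides Ramsey's theorem, Higman's lemma and the undecidability of halting for two-counter machines, we use three known results. For the formulation of the first, see also~\cite{ERS24}.

\begin{prop}[Kamp~\cite{Kam68}; Gabbay et al.~\cite{GPSS80}; Chang et al.~\cite{CMP92}]\label{prop:untimed}
FO and LTL define the same subsets of $(2^{\AP})^\omega$. Each such set is defined by an LTL formula in $\Delta_2$. If it is co-safety, it is defined by an LTL formula in $\Sigma_1$. If it is recurrence, it is defined by an LTL formula in $\Pi_2$.
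\end{prop}

These formulas can be found by exhaustive search, since equivalence is decidable in the untimed setting.

\begin{prop}[B\"uchi~\cite{Buc62}; see~\cite{PP04}]\label{prop:buchi}
Given an LTL formula $\Psi$ over an alphabet $\Gamma$, one can compute a morphism $\mu$ from $\Gamma^*$ onto a finite monoid with the following property. For $u_0\in\Gamma^*$ and $u_1,u_2,\ldots\in\Gamma^+$, the truth of $\Psi$ on $u_0u_1u_2\cdots$ depends only on the sequence $\mu(u_0),\mu(u_1),\ldots$
\end{prop}

\begin{prop}[Ouaknine and Worrell~\cite{OW06b,OW07}]\label{prop:ow}
For Safety MTL, satisfiability, validity, entailment, and model checking of timed automata are decidable.
\end{prop}

Proposition~\ref{prop:ow} is needed only in Section~\ref{sec:comparison}.

\section{Local and separated formulas}\label{sec:normal}

Table~\ref{tab:summary} shows the correspondence that we are going to prove. We start with its easy direction.

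\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
MTL-definable languages that are\ldots & are exactly those defined in\\
\hline
safety & $\Pi_1$ (Safety MTL)\\
co-safety & $\Sigma_1$ (co-Safety MTL)\\
obligation & $\Delta_1$\\
recurrence & $\Pi_2$\\
persistence & $\Sigma_2$\\
arbitrary & $\Delta_2$\\
\hline
\end{tabular}
\caption{The characterization for future MTL in the pointwise semantics.}
\label{tab:summary}
\end{table}

\begin{lem}\label{lem:sound}
Formulas in $\Sigma_1$, $\Pi_1$, $\Delta_1$, $\Sigma_2$ and $\Pi_2$ define co-safety, safety, obligation, persistence and recurrence languages, respectively.
\end{lem}
\begin{proof}
Consider the sets $\{w\mid w,i\models\phi\}$ for all positions $i$. A condition on finitely many given events defines a clopen set. The sets for $\X_I\alpha$ and $\alpha\U_I\gamma$ are therefore obtained from clopen sets and the sets for $\alpha$ and $\gamma$ by finite intersections and countable unions.

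The same holds for $\alpha\Rel_J\gamma$ with $J$ bounded. Since time diverges, there is a first $m$ with $\tau_m-\tau_i>\sup J$. For each value of $m$, the formula is a finite positive combination of time constraints and of $\alpha$ and $\gamma$ at positions below $m$.

By induction and duality, local formulas give clopen sets, formulas in $\Sigma_1$ give open sets, and formulas in $\Sigma_2$ give countable unions of closed sets. The remaining cases follow by taking complements and Boolean combinations.
\end{proof}

A formula is \emph{separated} if it is built from local formulas by Boolean connectives and the untimed operator $\U$. The next lemma is a version of the separation results of~\cite{HOW13,HOW19}.

\begin{lem}\label{lem:separation}
Every MTL formula is effectively equivalent, at all positions, to a separated formula. The translation adds only one-sided intervals.
\end{lem}
\begin{proof}
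We express $\Rel_I$ and $\G_I$ by $\U_I$ and negation. First consider a formula $\beta$ built from separated formulas by Boolean connectives and bounded operators $\U_I$. We separate $\beta$ by induction on the nesting depth of the untimed $\U$. At depth zero, $\beta$ is local.

Otherwise, let $\theta_k=\alpha_k\U\gamma_k$, for $1\le k\le r$, be the outermost occurrences of the untimed $\U$ in $\beta$. No operator $\X_I$ lies above them. Let $b\ge1$ be an integer that is at least the sum of the right endpoints of the operators above them. The truth of $\beta$ at $i$ depends on $\theta_k$ only through its values in the \emph{window} of positions $j\ge i$ with $\tau_j\le\tau_i+b$. Put
\[
q_k=\G_{[0,b]}(\alpha_k\land\neg\gamma_k),\qquad
\mathit{near}_k=\alpha_k\U_{[0,b]}\gamma_k,\qquad
\mathit{far}_k=(\neg q_k)\U(q_k\land\theta_k).
\]

Let $j$ be in the window. If $q_k$ fails at $j$, the first position from $j$ on that satisfies $\gamma_k\lor\neg\alpha_k$ is at most $b$ time units away. Then $\theta_k$ and $\mathit{near}_k$ agree at $j$. If $q_k$ holds at $j$, then $\mathit{near}_k$ is false at $j$. In that case let $j_0\le j$ be the first position from $i$ on that satisfies $q_k$. As $\tau_j\le\tau_{j_0}+b$, the formula $\alpha_k\land\neg\gamma_k$ holds from $j_0$ to $j$. So $\theta_k$ has the same value at $j$ as at $j_0$, and this is the value of $\mathit{far}_k$ at $i$.

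For $Y\subseteq\{1,\ldots,r\}$, obtain $\beta_Y$ from $\beta$ by replacing $\theta_k$ with $\mathit{near}_k\lor q_k$ if $k\in Y$, and with $\mathit{near}_k$ otherwise. We have shown that
\[
\beta\equiv\bigvee_Y\Bigl(\beta_Y\land\bigwedge_{k\in Y}\mathit{far}_k\land\bigwedge_{k\notin Y}\neg\mathit{far}_k\Bigr).
\]
The induction hypothesis applies to every $\beta_Y$ and $q_k$. Once these are separated, so is the right-hand side.

The lemma now follows by structural induction. Boolean connectives and $\U$ are immediate, and bounded $\U_I$ has just been treated. We have $\X_I\alpha\equiv\X_I\top\land\X\alpha$. Since $\X$ commutes with Boolean connectives and with $\U$, it can be pushed into the local formulas. Finally, let $I\ne[0,\infty)$ be unbounded. Then $J=\mathbb{R}_{\ge0}\setminus I$ is a bounded interval containing $0$, and
\[
\alpha\U_I\gamma\equiv\G_J\bigl(\alpha\land\X(\alpha\U\gamma)\bigr).
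\]
Indeed, if $m$ is the last position with $\tau_m-\tau_i\in J$, both sides hold at $i$ exactly when $\alpha$ holds from $i$ to $m$ and $\alpha\U\gamma$ holds at $m+1$. The right-hand side is covered by the previous cases.
\end{proof}

\section{A compactness property of MTL}\label{sec:compact}

The tree of prefixes of the models of a formula is infinitely branching, so K\"onig's lemma does not apply to it. In this section we prove a substitute. Fix an MTL formula $\chi$.

A \emph{retiming} is an increasing bijection $g:\mathbb{R}\to\mathbb{R}$ with $g(0)=0$ and $g(t+1)=g(t)+1$. For every integer $c$, the differences $t-t'$ and $g(t)-g(t')$ compare with $c$ in the same way. Let $g(x)$ be the timed word obtained by applying $g$ to the timestamps of $x$. Then $x$ and $g(x)$ satisfy the same formulas at each position.

The following lemma recasts the well-quasi-order argument of~\cite{OW07,LW08} as a way to exchange suffixes between models.

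\begin{lem}\label{lem:exchange}
Let $u_0x_0,u_1x_1,\ldots$ be models of $\chi$, where the $u_k$ are nonempty finite timed words. There are $k<l$ and a retiming $g$ such that $u_k\,g(x_l)$ is a model of $\chi$.
\end{lem}
\begin{proof}
Assume that $\chi$ does not use $\Rel_I$, and let $B\ge1$ be an integer larger than all its finite endpoints. Let $x$ be a timed word with timestamps $\tau_j$. Define $N_x$ as the set of subformulas $\X_I\alpha$ of $\chi$ with $\tau_0\in I$ and $x,0\models\alpha$. For a real $\sigma\le0$, define $C_x(\sigma)$ as the set of subformulas $\alpha\U_I\gamma$ of $\chi$ for which some $j$ satisfies
\[
\tau_j-\sigma\in I,\qquad x,j\models\gamma,\qquad x,h\models\alpha\ \text{ for all }h<j .
\]
Then $C_x$ is constant on $(-\infty,-B]$. For every retiming $g$ we have $N_{g(x)}=N_x$ and $C_{g(x)}(g(\sigma))=C_x(\sigma)$.

In a word $ux$, measure time from the last event of $u$. The events of $u$ then occur at times $\sigma_0\le\dots\le\sigma_m=0$. The truth values in $ux$ of the subformulas of $\chi$ at positions $0,\ldots,m$ are determined by
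\begin{equation}\label{eq:data}
u,\qquad N_x,\qquad C_x(\sigma_0),\ldots,C_x(\sigma_m).
\end{equation}
This follows by induction on subformulas. The set $N_x$ decides $\X_I\alpha$ at position $m$. The formula $\alpha\U_I\gamma$ holds at $i\le m$ iff it has a witness inside $u$, or $\alpha$ holds from $i$ to $m$ and the formula belongs to $C_x(\sigma_i)$. Here we use that truth inside $x$ does not depend on $u$, because there are no past operators.

For $r\in[0,1)$, let $\mathrm{col}_x(r)=(C_x(-r-h))_{0\le h\le B}$. This tuple ranges over a finite set, and it determines $C_x(-r-h)$ for all $h\in\mathbb{N}$. Let $r_1<\dots<r_p$ be the distinct nonzero fractional parts of the numbers $-\sigma_i$. Associate with $(u,x)$ the pair $(N_x,\mathrm{col}_x(0))$ and the finite word $\mathrm{col}_x(r_1)\cdots\mathrm{col}_x(r_p)$.

By the pigeonhole principle and Higman's lemma~\cite{Hig52}, there are $k<l$ such that $(u_k,x_k)$ and $(u_l,x_l)$ have the same pair, and the word of the first is a subsequence of the word of the second. Let $r_1<\dots<r_p$ be the fractional parts for $u_k$. There are then $0<r'_1<\dots<r'_p<1$ with $\mathrm{col}_{x_l}(r'_i)=\mathrm{col}_{x_k}(r_i)$ for all $i$. Take a piecewise linear retiming with $g(-r'_i)=-r_i$. The words $g(x_l)$ and $x_k$ have the same set $N$ and the same columns at $0,r_1,\ldots,r_p$. Hence $u_k\,g(x_l)$ and $u_kx_k$ have the same data~\eqref{eq:data}, and $u_k\,g(x_l)$ is a model of $\chi$.
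\end{proof}

\begin{defi}[Patterns and chains]
Two finite timed words are \emph{similar} if they have the same sequence of letters, and a factor of one has duration at least $1$ exactly when the corresponding factor of the other does. A \emph{pattern} is a set of finite timed words closed under similarity. A \emph{chain} is a sequence $(P_n)_{n\ge1}$ of patterns such that every word of $P_{n+1}$ has a prefix in $P_n$.

A finite timed word $u$ \emph{admits} a pattern $P$ if $uy$ is a prefix of a model of $\chi$ for some $y\in P$. It \emph{sustains} a chain $(P_n)$ if it admits every $P_n$.
\end{defi}

Corresponding prefixes of $x$ and $g(x)$ are similar. Patterns are closed under concatenation. If $(P_n)$ is a chain and $Q$ is a pattern, then $(QP_n)$ is a chain. If moreover $QQ\subseteq Q$, then $(Q^nP_n)$ is a chain too.

\begin{thm}\label{thm:threshold}
For every MTL formula $\chi$ and every chain $(P_n)$ there is $N$ such that every finite timed word that admits $P_N$ sustains $(P_n)$.
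\end{thm}
\begin{proof}
Otherwise there are $n_0<n_1<\cdots$ and words $u_k$ such that $u_k$ admits $P_{n_k}$ but not $P_{n_{k+1}}$. The $u_k$ are pairwise distinct, so after dropping an initial segment they are all nonempty. Choose models $u_kx_k$ in which $x_k$ has a prefix in $P_{n_k}$. Lemma~\ref{lem:exchange} gives a model $u_k\,g(x_l)$ with $k<l$. As $g(x_l)$ has a prefix in $P_{n_l}$, the word $u_k$ admits $P_{n_l}$. It therefore admits $P_{n_{k+1}}$, a contradiction.
\end{proof}

We use the theorem in the following form.

\begin{cor}\label{cor:compact}
Let $(P_n)$ be a chain and $Q$ a pattern.
\begin{enumerate}
\item If $u$ sustains $(QP_n)$, then $uy$ sustains $(P_n)$ for some $y\in Q$.
\item Suppose that $QQ\subseteq Q$ and that all words of $Q$ have duration at least $1$. If $u$ sustains $(Q^nP_n)$, then there are $y_1,y_2,\ldots\in Q$ such that every $uy_1\cdots y_k$ sustains $(Q^nP_n)$. If $\lang(\chi)$ is safety, then $uy_1y_2\cdots$ is a model of $\chi$.
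\end{enumerate}
\end{cor}
\begin{proof}
For (1), take $N$ from Theorem~\ref{thm:threshold}. Since $u$ admits $QP_N$, some $uy$ with $y\in Q$ admits $P_N$.

For (2), a word that sustains $(Q^nP_n)$ also sustains $(Q\,Q^nP_n)$, so (1) can be applied repeatedly. The resulting infinite word is non-Zeno, and each of its prefixes extends to a model of $\chi$.
\end{proof}

\section{Safety MTL captures MTL-definable safety languages}\label{sec:main}

Fix an MTL formula $\phi$. By Lemma~\ref{lem:separation}, we may assume that it is separated. There are thus a finite set $D$ of local formulas and an LTL formula $\Psi$, built from fresh propositions $p_\delta$ ($\delta\in D$) by Boolean connectives and $\U$, such that $\phi$ results from $\Psi$ by substituting $\delta$ for $p_\delta$.

The \emph{annotation} $\hat w$ of a timed word $w$ adds $p_\delta$ at the positions where $\delta$ holds. The annotated words are exactly the models of
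\[
\chi=\G\bigwedge_{\delta\in D}(p_\delta\leftrightarrow\delta),
\]
and they form a safety language by Lemma~\ref{lem:sound}. In this section, ``admits'' and ``sustains'' refer to this formula $\chi$. The \emph{value} of $w$, and of $\hat w$, is $1$ if $w\in\lang(\phi)$ and $0$ otherwise. It is the truth value of $\Psi$ on the letters of $\hat w$.

\subsection{Blocks}

Let $\mu$ be the morphism that Proposition~\ref{prop:buchi} gives for $\Psi$ over the alphabet of annotated letters. The \emph{type} of a finite timed word is the image under $\mu$ of its sequence of letters. We write $\ty{s}$ for the pattern of all words of type $s$, and $[s]$ for the pattern of those that also have duration at least $1$. If $e$ is idempotent, then $[e][e]\subseteq[e]$.

When $[e]$ is nonempty, $\Psi$ has the same truth value on all words of $\ty{s}[e]^\omega$. We denote it by $\val(s,e)$.

\begin{defi}[Blocks]
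Let $v\in\{0,1\}$ and $n\ge1$. In a word with a prefix $uy$, the factor $y$ is a \emph{$v$-block of size $n$} if $u\in\ty{s}$ and $y\in[e]^n$, where $e$ is idempotent and $\val(s,e)=v$.
\end{defi}

A block of size $n$ is also a block of each smaller positive size. Repeating the letters of a $v$-block forever gives an untimed word on which $\Psi$ has value $v$. That word need not come from any annotated word, which is why we need compactness.

\begin{lem}\label{lem:forbidden}
\leavevmode
\begin{enumerate}
\item If $\lang(\phi)$ is co-safety, there is $n$ such that no annotated word of value $0$ has a $1$-block of size $n$.
\item If $\lang(\phi)$ is recurrence, there is $n$ such that no annotated word of value $0$ has $1$-blocks of size $n$ that start arbitrarily late.
\item If $\lang(\phi)$ is both recurrence and persistence, there is $n$ such that no annotated word has $n$ disjoint blocks of size $n$ whose values alternate.
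\end{enumerate}
\end{lem}
\begin{proof}
We identify timed words with their annotations. If a prefix of $w$ forces a language, then all annotated words that extend the corresponding prefix of $\hat w$ belong to that language. Apply Ramsey's theorem to a factorization into factors of duration at least $1$. It shows that every annotated word lies in some $\ty{s}[f]^\omega$ with $f$ idempotent and $sf=s$. In each case we suppose that no $n$ works.

\smallskip
(1) For each $n$, some annotated word lies in a set $\ty{s}[e]^n\ty{a}[f]^\omega$ with $e,f$ idempotent, $\val(s,e)=1$ and $\val(sea,f)=0$. One tuple $(s,e,a,f)$ serves for infinitely many $n$, and hence for all $n$. So $\epsilon$ sustains $(\ty{s}[e]^n\ty{a}[f]^n)$.

Corollary~\ref{cor:compact} gives an annotated word $x=y_0y_1y_2\cdots$, with $y_0\in\ty{s}$ and $y_k\in[e]$ for $k\ge1$, such that every $y_0\cdots y_k$ sustains $([e]^n\ty{a}[f]^n)$. The word $x$ has value $1$. Each $y_0\cdots y_k$ also sustains $([e]\ty{a}[f]^n)$. By the same corollary, it extends to an annotated word in $\ty{sea}[f]^\omega$, which has value $0$. Thus no prefix of $x$ forces $\lang(\phi)$, a contradiction.

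\smallskip
(2) Given $n$, take an annotated word of value $0$ with arbitrarily late $1$-blocks of size $n$. Write it as $z_0z_1z_2\cdots\in\ty{s}[f]^\omega$, with $f$ idempotent and $sf=s$. After merging consecutive factors, each $z_i$ with $i\ge1$ contains such a block. Then $z_i\in\ty{a_i}[e_i]^n\ty{b_i}$, where $e_i$ is idempotent, $a_ie_ib_i=f$ and $\val(sa_i,e_i)=1$.

Select infinitely many pairwise non-adjacent indices with the same triple $(a,e,b')$. Merge every other factor into the closest selected factor on its left, or into $z_0$ if there is none. With $b=b'f$, the word lies in $\ty{s}(\ty{a}[e]^n\ty{b})^\omega$, where
\[
aeb=f,\qquad sf=s,\qquad \val(sa,e)=1,\qquad \val(s,f)=0 .
\]
Again one tuple serves for all $n$. Put $P_n=(\ty{a}[e]^n\ty{b})^n$, and call $u$ \emph{good} if it has type $s$ and sustains the chain $(P_n)$. A good word exists by Corollary~\ref{cor:compact}(1).

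Let $u$ be good and let $V\supseteq\lang(\phi)$ be open. We claim that, for some $y\in[f]$, the word $uy$ is good and all its annotated extensions lie in $V$. The word $u$ sustains $(\ty{a}[e]^n\ty{b}P_n)$. Hence there is an annotated word $uy_0y_1\cdots$, with $y_0\in\ty{a}$ and $y_k\in[e]$ for $k\ge1$, such that every $uy_0\cdots y_k$ sustains $([e]^n\ty{b}P_n)$. Its value is $\val(sa,e)=1$, so for some $k$ all annotated extensions of $uy_0\cdots y_k$ lie in $V$. This prefix sustains $([e]\ty{b}P_n)$. Therefore $uy_0\cdots y_kz$ sustains $(P_n)$ for some $z\in[e]\ty{b}$, and $y=y_0\cdots y_kz$ proves the claim.

Write $\lang(\phi)=\bigcap_hV_h$ with each $V_h$ open, and apply the claim to $V_0,V_1,\ldots$ in turn. The limit lies in $\ty{s}[f]^\omega$. It is an annotated word because $\lang(\chi)$ is safety. It has value $0$ and belongs to every $V_h$, a contradiction.

\smallskip
(3) Let $P_n^s$ consist of the finite words that, when placed after a word of type $s$, contain $n$ disjoint blocks of size $n$ with alternating values. For each $s$ this is a chain. Now call a word of type $s$ \emph{good} if it sustains $(P_n^s)$. By assumption $\epsilon$ is good.

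Let $u$ be good, of type $s$, and let $v\in\{0,1\}$. In a word of $P_{n+2}^s$, one of the first two blocks has value $v$. So $u$ admits $\ty{a}[e]^nP_n^{sae}$ for some $a$ and some idempotent $e$ with $\val(sa,e)=v$. One pair $(a,e)$ serves for all $n$. Corollary~\ref{cor:compact} gives an annotated word $uy_0y_1\cdots$ of value $v$, with $y_0\in\ty{a}$ and $y_k\in[e]$ for $k\ge1$, whose prefixes $uy_0\cdots y_k$ sustain $([e]^nP_n^{sae})$. For $k\ge1$ these prefixes have type $sae$. They are good, because $[e]^nP_n^{sae}\subseteq P_n^{sae}$.

Consequently, if an open set $V$ contains all words of value $v$, every good word has a good extension, longer by at least one time unit, all of whose annotated extensions lie in $V$. Both $\lang(\phi)$ and its complement are countable intersections of open sets. Treating all these open sets in turn yields a word that belongs to $\lang(\phi)$ and to its complement, a contradiction.
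\end{proof}

\subsection{Detecting blocks in first-order logic}

Blocks are defined in terms of durations, which an untimed formula cannot measure. We overcome this by a case distinction. Where the recurring eventualities of $\Psi$ are all settled within one time unit, a single local formula can describe a long stretch of the word. Where they are not, the delay itself shows that time has passed.

Let $\Theta$ be the set of \emph{until} subformulas of $\Psi$. A \emph{labelling} of the positions $0,\ldots,j$ of a word assigns a truth value to each subformula of $\Psi$ at each of these positions. It must agree with the word on the propositions $p_\delta$ and respect the Boolean connectives. For $i<j$ and $\theta=\alpha\U\gamma$ in $\Theta$, it must also satisfy
\begin{equation}\label{eq:law}
\theta(i)=\gamma(i)\lor\bigl(\alpha(i)\land\theta(i+1)\bigr).
\end{equation}
Its \emph{verdict} is $\Psi(0)$. Infinite labellings are defined in the same way. A position \emph{discharges} $\theta=\alpha\U\gamma$ if $\gamma$ is labelled true or $\theta$ is labelled false there. An infinite labelling is \emph{fair} if it discharges every $\theta\in\Theta$ infinitely often. By the usual induction on subformulas, a fair labelling gives every subformula its actual truth value.

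For each $Z\subseteq\Theta$ there is exactly one labelling $\ell_{j,Z}$ of $0,\ldots,j$ in which $Z$ is the set of members of $\Theta$ that are true at $j$. It is definable in FO with quantifiers bounded by $j$. Indeed, $\theta(i)$ is true iff $\theta$ has a witness in $[i,j)$, or $\theta\in Z$ and $\alpha$ is true throughout $[i,j)$.

A \emph{round} of a labelling of $0,\ldots,j$ is an interval of positions below $j$ that discharges every $\theta\in\Theta$ and contains two positions at least one time unit apart.

\begin{lem}\label{lem:rounds}
For every $n\ge1$ one can compute $N\ge1$ with the following property. If a labelling of the positions $0,\ldots,j$ of $\hat w$ has verdict $v$ and has $N$ disjoint rounds in $[i,j)$, then $\hat w$ has a $v$-block of size $n$ within $[i,j)$.
\end{lem}
\begin{proof}
Let $i_1<\dots<i_N$ be the first positions of the rounds. Colour a pair $i_h<i_{h'}$ by the label at $i_h$ and the type of the factor on $[i_h,i_{h'})$. For large $N$, Ramsey's theorem gives a monochromatic set of $n+2$ positions. Their common type $e$ is idempotent. The first $n+1$ of them, say $k_0<\dots<k_n$, carry the same label. Each interval $[k_h,k_{h+1})$ contains a round, so the factor on $[k_0,k_n)$ lies in $[e]^n$.

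Let $s$ be the type of the prefix on $[0,k_0)$. Follow this prefix by infinitely many copies of the letters and labels on $[k_0,k_1)$. The result is an untimed word with a fair labelling of verdict $v$. Hence $\val(s,e)=v$.
\end{proof}

For a finite set $D'$ of local formulas, the \emph{$D'$-trace} of $w$ is the untimed word over $2^{D'}$ whose $i$-th letter is $\{\delta\in D'\mid w,i\models\delta\}$. An FO formula is \emph{open} if, for every assignment of positions to its free variables, it defines an open set of untimed words.

\begin{lem}\label{lem:certificates}
For every $n\ge1$ one can compute a finite set $D'\supseteq D$ of local formulas, whose new intervals are one-sided, and open FO formulas $\Start_v(i)$ and $\Cert_v(i,j)$ over $2^{D'}$, for $v\in\{0,1\}$. On the $D'$-trace of every timed word $w$, they satisfy:
\begin{enumerate}
\item[(a)] if $w$ has value $v$, then $\Start_v(i)$ holds for all sufficiently large $i$;
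\item[(b)] if $w$ has value $1-v$ and $\Start_v(i)$ holds, then $\Cert_v(i,j)$ holds for some $j$;
\item[(c)] if $\Cert_v(i,j)$ holds, then $i<j$ and $\hat w$ has a $v$-block of size $n$ within $[i,j)$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $N$ from Lemma~\ref{lem:rounds}, and let $m\ge1$ bound the nesting depth of $\U$ in $\Psi$. For $\theta=\alpha\U\gamma$ put $\rho_\theta=\gamma\lor\neg\alpha$. The value of $\theta$ is the value of $\gamma$ at the first position, from the current one on, where $\rho_\theta$ holds. If there is no such position, $\theta$ is false.

Let $H\subseteq\Theta$. For each Boolean combination $\xi$ of subformulas of $\Psi$ we define a local formula $\xi^H$. The translation sends $p_\delta$ to $\delta$, commutes with Boolean connectives, and satisfies
\[
(\alpha\U\gamma)^H=
\begin{cases}
\alpha^H\U_{[0,1]}\gamma^H&\text{if }\alpha\U\gamma\in H,\\
\bot&\text{otherwise.}
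\end{cases}
\]
Put
\[
\ok_H=\X_{[0,1]}\top\land\bigwedge_{\theta\in H}\F_{[0,1]}\rho_\theta^H\land\bigwedge_{\theta\in\Theta\setminus H}\neg\rho_\theta^H .
\]
The set $D'$ consists of $D$ and of all the formulas $\theta^H$, $\ok_H$ and $\G_{[0,4N]}\ok_H$. We use two kinds of certificate.

\medskip\noindent\emph{Fast certificates.}
A position $i$ is a \emph{fast start} for $(v,H)$ if $\G_{[0,4N]}\ok_H$ holds at $i$ and $\ell_{i,Z}$ has verdict $v$, where $Z=\{\theta\mid\theta^H\text{ holds at }i\}$. If in addition $j$ is the first position after $i$ where $\ok_H$ fails, then $(i,j)$ is a \emph{fast certificate} for $v$.

Let $i$ be a fast start for $(v,H)$ in $w$, and let $j\le\infty$ be the first failure of $\ok_H$ after $i$. Extend $\ell_{i,Z}$ up to $j$ by giving each subformula $\xi$ the truth value of $\xi^H$. At $i$ the two assignments agree. We check~\eqref{eq:law} at a position $k\in[i,j)$.
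\begin{itemize}
\item If $\theta\notin H$, both sides are false, because $\rho_\theta^H$ fails at $k$.
\item If $\theta\in H$ and $\rho_\theta^H$ holds at $k$, both sides equal $\gamma(k)$.
\item If $\theta\in H$ and $\rho_\theta^H$ fails at $k$, the first later position $k'$ that satisfies $\rho_\theta^H$ is within one time unit of both $k$ and $k+1$. Both sides then equal $\gamma(k')$.
\end{itemize}
So this is a labelling with verdict $v$. From each $k\in[i,j)$, every $\theta$ is discharged within one time unit.

If $j=\infty$, the labelling is fair, and $w$ has value $v$. Suppose that $j<\infty$. For $0\le h<N$, consider the positions $k\ge i$ with $\tau_k-\tau_i\in[4h,4h+4)$. They lie below $j$. Since $\ok_H$ bounds the delays by $1$, they include one with $\tau_k-\tau_i\in[4h,4h+1]$ and one with $\tau_k-\tau_i\in[4h+2,4h+3]$. They therefore form a round. By Lemma~\ref{lem:rounds}, there is a $v$-block of size $n$ within $[i,j)$.

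\medskip\noindent\emph{Slow certificates.}
A pair $i<j$ is a \emph{slow certificate} for $v$ if there are $H,Z\subseteq\Theta$ such that $\ell_{j,Z}$ has verdict $v$ and the following two conditions hold.
\begin{itemize}
\item For each $\theta\notin H$, both $\theta$ and $\rho_\theta$ are labelled false throughout $[i,j)$.
\item The interval $[i,j)$ contains $N$ disjoint intervals of the following form. The formula $\ok_H$ fails at the first position, and the interval splits into consecutive nonempty pieces $J_0,\ldots,J_m$. Each piece contains, for every $\theta\in H$, a position where $\rho_\theta$ is labelled true.
\end{itemize}

We show that each of these $N$ intervals is a round. It discharges every $\theta$, by the two conditions and~\eqref{eq:law}. Suppose that all its positions were less than one time unit apart. We claim that, for a subformula $\xi$ of $\U$-depth $d$, the label of $\xi$ equals the truth value of $\xi^H$ on $J_0\cup\dots\cup J_{m-d}$.

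The proof is by induction on $\xi$, and the only nontrivial case is $\xi=\alpha\U\gamma\in H$. Let $k$ be a position in that range, and let $k'\ge k$ be the first position where $\rho_\xi$ is labelled true. It lies in $J_0\cup\dots\cup J_{m-d+1}$. By induction, it is also the first position from $k$ on that satisfies $\rho_\xi^H$, and the label of $\gamma$ there is the value of $\gamma^H$. As $k'$ is within one time unit of $k$, this common value is both the label of $\xi$ and the value of $\xi^H$ at $k$. The claim follows.

In particular, $\rho_\theta$ and $\rho_\theta^H$ agree on $J_0$ for every $\theta$. Since $m\ge1$, the interval has at least two positions, so $\X_{[0,1]}\top$ holds at the first one. Thus $\ok_H$ holds there, a contradiction. The intervals are therefore rounds, and Lemma~\ref{lem:rounds} again gives a $v$-block of size $n$ within $[i,j)$.

\medskip\noindent\emph{The formulas.}
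Let $\Cert_v(i,j)$ say that $(i,j)$ is a fast or slow certificate for $v$. Let $\Start_v(i)$ say that $i$ is a fast start for $(v,H)$ for some $H$, or that $(i,j)$ is a slow certificate for $v$ for some $j$.

These definitions mention local formulas only through their membership in the letters of the $D'$-trace. They therefore make sense on every word over $2^{D'}$, and they are first-order. Being a fast start depends only on the letters up to $i$, and being a certificate depends only on the letters up to $j$. Hence the formulas are open. Properties (b) and (c) have been proved above.

For (a), let $w$ have value $v$, and let $H$ be the set of $\theta$ such that $\rho_\theta$ holds infinitely often in $\hat w$. For $\theta\notin H$, both $\theta$ and $\rho_\theta$ are false from some position on. If $\ok_H$ fails infinitely often, the actual truth values provide a slow certificate for $v$ starting at any sufficiently large $i$. Otherwise every sufficiently large $i$ is a fast start for $(v',H)$, for some $v'$, and $\ok_H$ never fails after it. We have seen that then $v'=v$.
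\end{proof}

\subsection{The main result}

\begin{thm}\label{thm:main}
Let $\phi$ be a formula of future MTL, interpreted pointwise over non-Zeno infinite timed words.
\begin{enumerate}
\item $\lang(\phi)$ is safety iff it is definable in Safety MTL. It is co-safety iff it is definable in co-Safety MTL.
\item $\lang(\phi)$ is recurrence iff it is definable in $\Pi_2$. It is persistence iff it is definable in $\Sigma_2$.
\item $\lang(\phi)$ is obligation iff it is both recurrence and persistence, iff it is definable in $\Delta_1$.
\item $\lang(\phi)$ is always definable in $\Delta_2$.
\end{enumerate}
In each case the defining formula can be chosen so that each of its intervals occurs in $\phi$ or is one-sided.
\end{thm}
\begin{proof}
Lemma~\ref{lem:sound} gives the implications from syntax to semantics. For the converses, take an LTL formula in $\Sigma_1$, $\Pi_2$ or $\Delta_2$. Substituting local formulas for its propositions, and putting them in NNF, gives an MTL formula in the same fragment. By Proposition~\ref{prop:untimed}, it therefore suffices to find an FO sentence of the right topological class that holds on the $D'$-trace of $w$ exactly when $w$ has value $1$. Item (4) follows at once by applying that proposition to $\Psi$.

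In the other cases, take $n$ from the relevant item of Lemma~\ref{lem:forbidden}, and apply Lemma~\ref{lem:certificates} to it.

\smallskip
(1) Let $\lang(\phi)$ be co-safety. The sentence
\begin{equation}\label{eq:open}
\exists i\ \Start_1(i)
\end{equation}
is open. By (a), it holds on the trace of every word of value $1$. If it held on the trace of a word of value $0$, then (b) and (c) would give a $1$-block of size $n$ in that word, contrary to the choice of $n$. The safety case follows by negation.

\smallskip
(2) Let $\lang(\phi)$ be recurrence. The sentence $\forall k\,\exists i\,(k<i\land\Start_1(i))$ defines a countable intersection of open sets. By (a), it holds on the trace of every word of value $1$. For a word of value $0$, it would give arbitrarily late $1$-blocks of size $n$, by (b) and (c). This is excluded by the choice of $n$. The persistence case follows by negation.

\smallskip
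(3) It remains to show that $\lang(\phi)$ is definable in $\Delta_1$ if it is both recurrence and persistence. Let $O_0$ be true. For $k\ge1$, let $O_k$ say that there are positions $i_1<j_1\le i_2<j_2\le\dots\le i_k$ such that
\[
\bigwedge_{1\le h<k}\Cert_{h\bmod2}(i_h,j_h)\ \land\ \Start_{k\bmod2}(i_k).
\]
Each $O_k$ is open, so it corresponds to a co-Safety MTL formula. By (c) and the choice of $n$, the trace of a timed word never satisfies $O_{n+1}$.

Suppose that the trace of $w$ satisfies $O_k$ and that the value of $w$ is not $k\bmod2$. If $k\ge1$, then (b) completes the last start to a certificate. By (a), there is a later start for the value $(k+1)\bmod2$. So the trace satisfies $O_{k+1}$. It follows that $w$ has value $1$ exactly when the largest $k\le n$ for which $O_k$ holds is odd. This is a Boolean combination of $O_1,\ldots,O_n$.

\smallskip
Finally, Lemmas~\ref{lem:separation} and~\ref{lem:certificates}, the LTL operators and the conversion to NNF add only one-sided intervals.
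\end{proof}

\begin{cor}
If $\phi$ is in MITL, the formulas in Theorem~\ref{thm:main} can be chosen in MITL. In particular, in the pointwise semantics, the MITL formulas of Safety MTL capture the MITL-definable safety languages.
\end{cor}

\section{Comparison with related fragments}\label{sec:comparison}

We first compare Safety MTL with the set of all MTL formulas that define safety languages. We then turn to past operators and to first-order logic.

\subsection{Computing the translation}

The proof of Theorem~\ref{thm:threshold} gives no bound on the threshold. The translation can nevertheless be carried out.

\begin{cor}\label{cor:effective}
For each of the classes safety, co-safety, obligation, recurrence and persistence, there is an algorithm that halts on an MTL formula $\phi$ iff $\lang(\phi)$ is in the class, and then returns an equivalent formula of the corresponding fragment. Consequently, satisfiability, entailment, and model checking of timed automata can be solved by algorithms that terminate whenever the input formulas define safety languages.
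\end{cor}
\begin{proof}
We first observe that unsatisfiability of MTL formulas is semi-decidable. For any $\phi$ and $n$, we can compute the co-Safety MTL formula $\phi^{(n)}$ that corresponds to~\eqref{eq:open}. By property (a), $\phi$ entails every $\phi^{(n)}$. If $\phi$ is unsatisfiable, its language is co-safety, and the proof of Theorem~\ref{thm:main} shows that some $\phi^{(n)}$ is equivalent to it. So $\phi$ is unsatisfiable iff $\neg\phi^{(n)}$ is valid for some $n$. For each $n$ this is decidable by Proposition~\ref{prop:ow}.

Equivalence of MTL formulas is therefore semi-decidable. Enumerate the formulas of the fragment and dovetail the tests of their equivalence with $\phi$. By Theorem~\ref{thm:main}, the search succeeds exactly when $\lang(\phi)$ is in the class. The last statement follows from Proposition~\ref{prop:ow}.
\end{proof}

\subsection{Succinctness of MTL with respect to Safety MTL}

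We construct formulas whose only eventuality has a very large implicit deadline. The next lemma will let us extract such a deadline from a Safety MTL formula. For a formula $\psi$, a Boolean combination $\pi$ of propositions, and an integer $t\ge1$, put
\[
\psi_t=\psi\land\G\X_{(0,1]}\top\land\G_{(0,t]}\neg\pi,\qquad
\psi_\infty=\psi\land\G\X_{(0,1]}\top\land\G_{(0,\infty)}\neg\pi .
\]

\begin{lem}\label{lem:deadline}
If $\lang(\psi)$ is safety and every $\psi_t$ is satisfiable, then $\psi_\infty$ is satisfiable.
\end{lem}
\begin{proof}
We apply Corollary~\ref{cor:compact} to $\chi=\psi\land\G\X_{(0,1]}\top$, whose language is safety. Let $E$ be the pattern of words with one event. Let $Q$ be the pattern of words of duration at least $1$ in which no letter satisfies $\pi$. A model of $\psi_{2n}$ has a prefix in $EQ^n$, because its delays after the first event are at most $1$. So $\epsilon$ sustains $(EQ^n)$, and $\chi$ has a model in $EQ^\omega$. This is a model of $\psi_\infty$.
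\end{proof}

A \emph{counter machine} has finitely many states, counters over $\mathbb{N}$, and transitions. A transition increments a counter, decrements a positive counter, tests a counter for zero, or leaves the counters unchanged. In a \emph{lossy} run, the counters may also decrease arbitrarily after each step.

\begin{lem}\label{lem:machine}
From a deterministic two-counter machine $M$ one can compute a counter machine with a state $q_*$ and the following properties. Call a lossy run between two consecutive visits to $q_*$ a \emph{cycle}. Let $T\in\mathbb{N}\cup\{\infty\}$ be the running time of $M$ from zero counters.
\begin{enumerate}
\item For each integer $n\le T$, there is a cycle without losses, of length greater than $n$, that ends in the configuration where it starts.
\item If $T<\infty$, there is $\ell$ such that every cycle that starts in the last configuration of some cycle has length at most $\ell$.
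\end{enumerate}
\end{lem}
\begin{proof}
To the counters $c_1,c_2$ of $M$ we add $\mathit{budget}$, $\mathit{spent}$ and $\mathit{fuel}$. The \emph{weight} of a configuration is $c_1+c_2+\mathit{budget}+\mathit{spent}$.

The procedure \textsc{Try} is entered with $c_1=c_2=\mathit{spent}=0$, and simulates $M$ from its initial state. The simulation stops when $M$ is in its halting state. If $M$ is in another state and $\mathit{budget}=0$, it stops with an \emph{overflow}. Otherwise it decrements $\mathit{budget}$, performs one step of $M$, and increments $\mathit{spent}$ zero, one or two times, so that these operations together preserve the weight. After the simulation, \textsc{Try} moves the contents of $c_1$, $c_2$ and $\mathit{spent}$ to $\mathit{budget}$, one unit at a time, until they are zero. In case of overflow it increments $\mathit{budget}$ once more.

If \textsc{Try} is entered with weight $W$, it ends after $O(W+1)$ steps, even with losses. If $W<T$ and nothing is lost, it ends with weight $W+1$. If $W\le T<\infty$, it always ends with weight at most $T$. This is clear for $W<T$. For $W=T$, an overflow is possible only after a loss, which offsets the extra increment.

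From $q_*$, the machine first tests that all counters except $\mathit{fuel}$ are zero. While $\mathit{fuel}>0$, it decrements $\mathit{fuel}$ and calls \textsc{Try}. It then moves the contents of $\mathit{budget}$ to $\mathit{fuel}$ and returns to $q_*$.

A cycle without losses that starts with $\mathit{fuel}=n\le T$ raises the weight from $0$ to $n$, and so ends with $\mathit{fuel}=n$. This proves (1). If $T<\infty$, every cycle ends with $\mathit{fuel}\le T$. A cycle that starts with $\mathit{fuel}\le T$ has length $O((T+1)^2)$, which proves (2).
\end{proof}

We encode runs in the standard way~\cite{AH93,OW06a}. There is one proposition for each transition and one for each counter. Let $\tr$ be the disjunction of the transitions. The Safety MTL formula $\mathit{Frame}$ says that every event carries exactly one proposition, and that
\[
\tr\land\G\X_{(0,1]}\top\land\G\bigl(\tr\to(\G_{(0,1)}\neg\tr\land\F_{[1,1]}\tr)\bigr).
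\]
In a model of $\mathit{Frame}$, transitions $t_0,t_1,\ldots$ occur exactly at the times $\tau_0+k$. We call the time interval $(\tau_0+k,\tau_0+k+1)$ \emph{slot} $k$, and write $\nu_k(c)$ for the number of events in it that carry the counter $c$. At a transition, the local formula
\[
\mathit{amo}(\xi)=\G_{(0,1)}\bigl(\xi\to\X((\neg\xi)\U_{[0,1]}\tr)\bigr)
\]
says that at most one event of the following slot satisfies $\xi$.

\begin{thm}\label{thm:succinct}
In the pointwise semantics, it is undecidable whether a future MTL formula defines a safety language. Moreover, there is no computable function $F$ such that every future MTL formula $\phi$ that defines a safety language has an equivalent Safety MTL formula of size at most $F(|\phi|)$.
\end{thm}
\begin{proof}
Given $M$, we encode the lossy runs of the machine of Lemma~\ref{lem:machine} \emph{backwards}. Configuration $k$ consists of the target state of $t_k$ and the valuation $\nu_k$. The transition $t_k$ is to lead from configuration $k+1$ to configuration $k$.

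Let $\pi$ be the disjunction of the transitions with target $q_*$. The formula $\mathit{Back}$ is the conjunction of $\mathit{Frame}$, of $\pi$, and of the following requirements at every occurrence of a transition $t$. First, the target of the transition one time unit later is the source of $t$. Second, for every counter $c$:
\begin{itemize}
\item if $t$ increments $c$, then $\mathit{amo}(c\land\neg\F_{[1,1]}c)$;
\item if $t$ decrements $c$, then $\F_{(1,2)}c\land\G_{(0,1)}\bigl(c\to\F_{[1,1]}(c\land\X((\neg\tr)\U_{[0,1]}c))\bigr)$;
\item if $t$ tests $c$ for zero, then $\G_{(0,2)}\neg c$;
\item otherwise, $\G_{(0,1)}(c\to\F_{[1,1]}c)$.
\end{itemize}
At $t_k$, these four formulas imply, respectively,
\[
\nu_k(c)\le\nu_{k+1}(c)+1,\quad
\nu_k(c)\le\nu_{k+1}(c)-1,\quad
\nu_k(c)=\nu_{k+1}(c)=0,\quad
\nu_k(c)\le\nu_{k+1}(c).
\]
So every model of $\mathit{Back}$ describes a backward lossy run. Conversely, every infinite backward run from $q_*$ without losses is described by some model. To build it, copy the events of each slot one time unit later. Omit one $c$-event for an increment of $c$, and add one after all the copies for a decrement of $c$. All the requirements are local, so $\mathit{Back}$ is in Safety MTL. Put
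\[
\phi_M=\mathit{Back}\land\G\F\pi .
\]

By Lemma~\ref{lem:machine}(1), the formula $(\phi_M)_t$ is satisfiable for every integer $1\le t\le T$. The formula $(\phi_M)_\infty$ is clearly unsatisfiable. If $T=\infty$, then $\lang(\phi_M)$ is not safety, by Lemma~\ref{lem:deadline}.

Suppose that $T<\infty$. In a model of $\phi_M$, two consecutive occurrences of $\pi$ delimit a reversed cycle. This cycle starts in the last configuration of another cycle, namely the one that is encoded next. By Lemma~\ref{lem:machine}(2), consecutive occurrences of $\pi$ are at most $\ell$ time units apart. Hence $\phi_M$ is equivalent to $\mathit{Back}\land\G\F_{[0,\ell]}\pi$. So $\lang(\phi_M)$ is safety iff $M$ halts, which proves undecidability.

Now assume that $F$ exists. Given $M$, list the finitely many Safety MTL formulas $\psi$ of size at most $F(|\phi_M|)$ over the propositions of $\phi_M$. Other propositions are not needed, since they can be replaced by constants. Using Proposition~\ref{prop:ow}, keep those for which $\psi_\infty$ is unsatisfiable. For each of them, compute the least $t$ for which $\psi_t$ is unsatisfiable; it exists by Lemma~\ref{lem:deadline}. Let $t^*$ be the largest of these numbers, or $1$ if no formula was kept.

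If $M$ halts, one of the formulas kept is equivalent to $\phi_M$, and so $T<t^*$. We could then decide whether $M$ halts by running it for $t^*$ steps, a contradiction.
\end{proof}

The proof of Corollary~\ref{cor:effective} is consistent with this result, since its algorithm does not halt on all inputs. Together, the two results show that the set of MTL formulas that define safety languages is complete for the recursively enumerable sets.

\subsection{Past operators and metric SafetyFO}

The logic SafetyFO of~\cite{CGGMT23} requires existential quantifiers to be bounded. We give it a generous real-time extension. Variables range over positions. The atoms are $x<y$, $x=y$, $P(x)$ and $\tau_y-\tau_x\in I$.

\begin{defi}[Metric SafetyFO]
The formulas of \emph{metric SafetyFO} are built from atoms and their negations by $\land$, $\lor$, arbitrary universal quantifiers, and existential quantifiers of the forms
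\[
\exists y\,(y\le z\land\cdots)\qquad\text{and}\qquad\exists y\,(\tau_y\le\tau_z+c\land\cdots),
\]
where $c\in\mathbb{N}$ and $z$ is a variable other than $y$. A formula defines a language by evaluating its free variables at position $0$.
\end{defi}

This logic contains SafetyFO. By the standard translation it also contains Safety MTL, even with arbitrary past operators, because their quantifiers are bounded by the current position. By Theorem~\ref{thm:main}, it thus defines every safety language of future MTL. We show that it does not define all the first-order safety languages. The only past operator that we need is $\Once_{[1,1]}$, where $w,i\models\Once_{[1,1]}\alpha$ iff $w,j\models\alpha$ for some $j$ with $\tau_i-\tau_j=1$.

\begin{thm}\label{thm:past}
In the pointwise semantics, some safety language is definable in MTL extended with $\Once_{[1,1]}$, and hence in first-order logic with metric atoms, but not in metric SafetyFO. In particular, it is not definable in Safety MTL with past operators.
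\end{thm}
\begin{proof}
Take a deterministic two-counter machine for which the set of $n$ such that it halts from the counter values $(n,0)$ is undecidable~\cite{Min67}. Add a transition $\mathit{halt}$ that loops on the halting state without changing the counters.

We now encode exact runs forwards, so that $t_k$ leads from $\nu_k$ to $\nu_{k+1}$. The formula $\mathit{Run}$ asserts $\mathit{Frame}$, that $t_0$ leaves the initial state, and that the source of $t_{k+1}$ is the target of $t_k$. For every $k$ and every counter $c$, it also asserts the following.
\begin{itemize}
\item Slot $k$ has exactly one event satisfying $c\land\neg\F_{[1,1]}c$ if $t_k$ decrements $c$, and none otherwise.
\item Slot $k+1$ has exactly one event satisfying $c\land\neg\Once_{[1,1]}c$ if $t_k$ increments $c$, and none otherwise.
\item Slot $k$ has no $c$-event if $t_k$ tests $c$ for zero.
\end{itemize}
Here ``none'' is $\G_{(0,1)}\neg\xi$, ``exactly one'' is $\F_{(0,1)}\xi\land\mathit{amo}(\xi)$, and the next slot is reached by $\F_{[1,1]}$. The models of $\mathit{Run}$ describe exactly the runs from the initial state with arbitrary initial counters. Every violation of $\mathit{Run}$ is visible in a finite prefix, so its language is safety.

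The language $L$ of $\mathit{Run}\land\F\mathit{halt}$ is safety as well. Suppose that every prefix of $w$ extends to a word of $L$. Then $w$ satisfies $\mathit{Run}$. Its prefix up to $t_1$ fixes the initial counters, and this prefix extends to a halting run. By determinism, the run described by $w$ halts, so $w\in L$.

Suppose that a metric SafetyFO formula $\psi$ defines $L$. Uniformly in $n$, we can compute the events of a model $w_n$ of $\mathit{Run}$, with rational timestamps, that describes the run from $(n,0)$. In the NNF of $\neg\psi$, every universal quantifier ranges over a finite set of positions. This set can be computed from the values of the other variables, because time diverges. By induction on the formula, it is semi-decidable whether $w_n$ satisfies $\neg\psi$. This happens exactly when the machine does not halt from $(n,0)$. Halting would then be decidable, a contradiction.
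\end{proof}

\section{Conclusions}\label{sec:conclusions}

For future MTL in the pointwise semantics over non-Zeno words, we have shown that Safety MTL defines every safety language of the full logic. The other classes of the safety--progress hierarchy have matching fragments too. The proof uses a compactness property, derived from Higman's lemma, in place of the finite automata of the untimed theory. It then reduces the problem to the untimed theorem over a larger set of bounded formulas.

Real time differs from the untimed case in two respects. The deadlines that a safety specification implies can be so remote that no computable function bounds the size of its translation. Also, the temporal and first-order characterizations no longer go together: the former holds for future MTL, while the latter fails for metric first-order logic.

Several questions remain. Our lower bound uses punctual intervals, and we do not know the optimal cost of the translation for MITL. We have not treated the continuous semantics, where MITL over signals is the natural case to consider. Finally, it would be interesting to know whether the characterization extends to logics with one freeze variable, over timed words or data words. Well-quasi-order arguments are available for them, but our use of separation would have to be replaced.

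\begin{thebibliography}{CGGMT23}

\bibitem[AFH96]{AFH96} R.~Alur, T.~Feder, and T.~A. Henzinger. The benefits of relaxing punctuality. \emph{Journal of the ACM}, 43(1), 1996.

\bibitem[AH93]{AH93} R.~Alur and T.~A. Henzinger. Real-time logics: complexity and expressiveness. \emph{Information and Computation}, 104(1), 1993.

\bibitem[BLS22]{BLS22} U.~Boker, K.~Lehtinen, and S.~Sickert. On the translation of automata to linear temporal logic. In \emph{FoSSaCS}, 2022.

\bibitem[B\"uc62]{Buc62} J.~R. B\"uchi. On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}. Stanford University Press, 1962.

\bibitem[CGGMT23]{CGGMT23} A.~Cimatti, L.~Geatti, N.~Gigante, A.~Montanari, and S.~Tonetta. A first-order logic characterization of safety and co-safety languages. \emph{Logical Methods in Computer Science}, 19(3:13), 2023. arXiv:2209.02307.

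\bibitem[CMP92]{CMP92} E.~Chang, Z.~Manna, and A.~Pnueli. Characterization of temporal property classes. In \emph{ICALP}, 1992.

\bibitem[ERS24]{ERS24} J.~Esparza, R.~Rubio, and S.~Sickert. Efficient normalization of linear temporal logic. \emph{Journal of the ACM}, 71(2), 2024. arXiv:2310.12613.

\bibitem[GPSS80]{GPSS80} D.~Gabbay, A.~Pnueli, S.~Shelah, and J.~Stavi. On the temporal analysis of fairness. In \emph{POPL}, 1980.

\bibitem[Hen92]{Hen92} T.~A. Henzinger. Sooner is safer than later. \emph{Information Processing Letters}, 43(3), 1992.

\bibitem[Hig52]{Hig52} G.~Higman. Ordering by divisibility in abstract algebras. \emph{Proceedings of the London Mathematical Society} (3), 2, 1952.

\bibitem[HOW13]{HOW13} P.~Hunter, J.~Ouaknine, and J.~Worrell. Expressive completeness for metric temporal logic. In \emph{LICS}, 2013. arXiv:1208.4993.

\bibitem[HOW19]{HOW19} H.-M. Ho, J.~Ouaknine, and J.~Worrell. On the expressiveness and monitoring of metric temporal logic. \emph{Logical Methods in Computer Science}, 15(2), 2019. arXiv:1803.02653.

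\bibitem[Kam68]{Kam68} J.~A.~W. Kamp. \emph{Tense Logic and the Theory of Linear Order}. PhD thesis, University of California, Los Angeles, 1968.

\bibitem[KL06]{KL06} O.~Kupferman and R.~Lampert. On the construction of fine automata for safety properties. In \emph{ATVA}, 2006.

\bibitem[Koy90]{Koy90} R.~Koymans. Specifying real-time properties with metric temporal logic. \emph{Real-Time Systems}, 2(4), 1990.

\bibitem[Lan69]{Lan69} L.~H. Landweber. Decision problems for $\omega$-automata. \emph{Mathematical Systems Theory}, 3, 1969.

\bibitem[LOW16]{LOW16} R.~Lazi\'c, J.~Ouaknine, and J.~Worrell. Zeno, Hercules, and the Hydra: safety metric temporal logic is Ackermann-complete. \emph{ACM Transactions on Computational Logic}, 17(3), 2016.

\bibitem[LW08]{LW08} S.~Lasota and I.~Walukiewicz. Alternating timed automata. \emph{ACM Transactions on Computational Logic}, 9(2), 2008.

\bibitem[May03]{May03} R.~Mayr. Undecidable problems in unreliable computations. \emph{Theoretical Computer Science}, 297, 2003.

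\bibitem[Min67]{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem[MP90]{MP90} Z.~Manna and A.~Pnueli. A hierarchy of temporal properties. In \emph{PODC}, 1990.

\bibitem[OW06a]{OW06a} J.~Ouaknine and J.~Worrell. On metric temporal logic and faulty Turing machines. In \emph{FoSSaCS}, 2006.

\bibitem[OW06b]{OW06b} J.~Ouaknine and J.~Worrell. Safety metric temporal logic is fully decidable. In \emph{TACAS}, 2006.

\bibitem[OW07]{OW07} J.~Ouaknine and J.~Worrell. On the decidability and complexity of metric temporal logic over finite words. \emph{Logical Methods in Computer Science}, 3(1), 2007. arXiv:cs/0702120.

\bibitem[PP04]{PP04} D.~Perrin and J.-\'E. Pin. \emph{Infinite Words: Automata, Semigroups, Logic and Games}. Elsevier, 2004.

\end{thebibliography}

\end{document}
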